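# Ergodicity of Adaptive MCMC with Noisy Adaptation: The Exact Noise Threshold under Polynomial Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study adaptive MCMC algorithms whose tuning parameter is computed from bounded signals observed in Gaussian noise of variance $\sigma_n^2$. The signals and the tuning rule are otherwise arbitrary. We assume that the initial law has a density with respect to the target $\pi$, and that deterministic products of the kernels mix in $L^1(\pi)$ at a common rate. For the rate $n^{-a}$ and noise $\sigma_n^2=\sigma^2(n+1)$, all such algorithms are ergodic if and only if $\sigma^2\ge 1/(2a)$. For a geometric rate, $\sigma_n\uparrow\infty$ suffices. No Diminishing Adaptation, containment or drift condition is used. One fixed reversible mixture component can supply the mixing, and the adapted component then only has to preserve $\pi$. For running averages, under moment conditions and with suitable noise, the parameter still converges to its ideal value, and the law of the algorithm is absolutely continuous with respect to that of a chain without feedback. This gives a strong law. With a rate $n^{-a}$, $a>1$, and continuity at the limit, it also gives a central limit theorem for bounded functions with the variance of the ideal kernel.

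## 1 Introduction

A Markov chain Monte Carlo (MCMC) sampler is only as good as its transition kernel, and a good kernel usually depends on features of the target $\pi$ which are unknown before the run. Adaptive MCMC estimates these features from the output and retunes the kernel as it goes (Haario et al. (2001) [12], Roberts and Rosenthal (2009) [20]). Although every kernel preserves $\pi$, the resulting process need not converge to $\pi$.

Roberts and Rosenthal (2007) [19] proved convergence under Diminishing Adaptation and containment. Containment concerns the adaptive process itself. Such stability is usually obtained from drift conditions for the whole family of kernels (Andrieu and Moulines (2006) [3], Atchadé and Fort (2010) [4], Saksman and Vihola (2010) [22], Bai et al. (2011) [5]), or by fixing the kernel outside a bounded set (Craiu et al. (2015) [10]). Increasingly rare adaptation avoids Diminishing Adaptation, but keeps a simultaneous drift or contraction assumption (Chimisov et al. (2018) [9], Hofstadler and Rudolf (2026) [14]). Laitinen and Vihola (2024) [16] give a survey.

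Yang (2007) [24] asked how little recurrence is needed. That paper weakens the drift condition to Foster's, while still assuming stability of the adaptive process, and shows by examples that recurrence does not imply ergodicity. Łatuszyński et al. (2013) [17] later found a transient adaptive Gibbs sampler whose selection probabilities converge.

In all these counterexamples the parameter carries information about the current state. In Yang's counterexample to Open Problem 21 of [19], it sometimes *is* the current state. Yang's remedy limits the size of the changes in the kernel. We limit the information behind them instead, by letting the tuning rule see the chain only through noise.

Under polynomial mixing we find exactly how much noise makes every tuning rule safe, for initial laws with a density. The mixing assumption concerns non-adaptive stationary chains only, and can often be checked on a single kernel. We also show that enough information gets through to learn the ideal parameter. We know of no earlier ergodicity theorem, for a chain which keeps learning from its own output, whose only assumption on the kernels is a stationary mixing rate. The results do not apply to algorithms run without noise, and under merely polynomial mixing our scheme learns slowly.

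Several ideas come from other fields. Clipping a signal and adding Gaussian noise is the mechanism of differentially private learning [1]. The quantity $e_n$ in section 4 is a version of the approximate max-information of Dwork et al. (2015) [11]. That mixing erases information is used in privacy amplification [7], and that information limits control appears in Touchette and Lloyd (2000) [23]. Work on private MCMC, such as [8], protects the data which define $\pi$, and that is a different question.

Section 2 fixes the notation. Section 3 states the results and explains how to check the mixing condition. Sections 4 and 5 prove ergodicity and the limit theorems. Section 6 gives the counterexample below the threshold.

## 2 Preliminaries

### 2.1 Adaptive MCMC

Let $\pi$ be a probability measure on a standard Borel space $\mathcal X$. Let $\{P_\gamma\}_{\gamma\in\mathcal Y}$ be Markov kernels, jointly measurable in $(\gamma,x)$, with $\pi P_\gamma=\pi$. An adaptive algorithm draws $X_{n+1}$ from $P_{\Gamma_n}(X_n,\cdot)$, where $\Gamma_n$ depends on the past.

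We write $\|\cdot\|$ for the total variation distance, $\|\cdot\|_p$ for the norm of $L^p(\pi)$, and

$$\pi_n(f)=\frac1n\sum_{k=0}^{n-1}f(X_k).$$

The algorithm is *ergodic* if $\|\mathcal L(X_n)-\pi\|\to0$. It satisfies the *WLLN* if $\pi_n(f)\to\pi(f)$ in probability for every bounded measurable $f$. The letter $c$ denotes finite positive constants which may change from line to line.

Theorem 3.1 of [24] assumes that there are a set $C$, a function $V:\mathcal X\to[1,\infty)$, constants $\delta>0$ and $b<\infty$, and probability measures $\nu_\gamma$ on $C$, such that for all $\gamma$

$$P_\gamma(x,\cdot)\ge\delta\nu_\gamma(\cdot)\quad(x\in C),\qquad P_\gamma V\le V-1+b\,\mathbb I_C. \tag{2.1}$$

Its further hypotheses include $\pi(V)<\infty$, compactness of the parameter set, Diminishing Adaptation, and boundedness in probability of $V(X_n)$.

### 2.2 Noisy Adaptation

Fix $q\ge1$ and positive numbers $\sigma_0,\sigma_1,\dots$. We call an algorithm *noisy* if the following hold for some filtration $(\mathcal G_n)$.

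(N1) The state $X_n$ and the *signal* $H_n\in\mathbb R^q$ are $\mathcal G_n$-measurable, and $|H_n|\le1$ in the Euclidean norm.

(N2) The noise $\xi_n\sim N(0,I_q)$ is $\mathcal G_{n+1}$-measurable and independent of $\mathcal G_n$. For some measurable maps $\varphi_n$,

$$Y_n=H_n+\sigma_n\xi_n,\qquad \Gamma_n=\varphi_n(Y_0,\dots,Y_n).$$

(N3) $\mathbb P[X_{n+1}\in A\mid\mathcal G_n,\xi_n]=P_{\Gamma_n}(X_n,A)$.

(N4) The law of $X_0$ has a density $h_0$ with respect to $\pi$.

We call $Y_n$ the *message*. The signal may depend on the entire history, including rejected proposals, and the maps $\varphi_n$ are unrestricted. A typical example is the Robbins–Monro recursion

$$\Gamma_n=\Gamma_{n-1}+a_n(H_n+\sigma_n\xi_n),$$

where $H_n$ is a clipped stochastic gradient and the deterministic step sizes $a_n$ are arbitrary.

### 2.3 Mixing Properties

Define

$$\rho(n)=\sup_{\gamma_1,\dots,\gamma_n}\ \sup_{|f|\le1}\|P_{\gamma_1}\cdots P_{\gamma_n}f-\pi(f)\|_1 .$$

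This sequence is nonincreasing, and $\rho(0)\le1$. Consider a chain which starts from $\pi$ and uses a deterministic sequence of kernels. For $|f|\le1$ its covariances at lag $k$ are at most $\rho(k)$ in absolute value, so

$$\operatorname{Var}\pi_n(f)\le\frac2n\sum_{k<n}\rho(k). \tag{2.2}$$

A *rate function* is a continuous, concave, strictly increasing and unbounded function $R$ on $[0,\infty)$ with $R(0)=0$.

## 3 The Ergodic Property And The Limit Theorems

### 3.1 The Main Results

**Theorem 3.1 (Ergodicity Theorem).** *Suppose $\rho(n)\le ce^{-R(n)}$ for a rate function $R$. Suppose $\sigma_n$ is nondecreasing and*

$$\sum_{k<n}\sigma_k^{-2}=o(R(n)).$$

*Then every noisy algorithm is ergodic and satisfies the WLLN.*

For geometric mixing this asks only that $\sigma_n\uparrow\infty$. That much is necessary, as a variant of Yang's two-state example shows. Let $\pi$ be uniform on $\{-1,1\}$ and let $P_\gamma(x,x)=\frac12+\frac\gamma4$ for $\gamma=\pm1$. Take $H_n=X_n$ and $\Gamma_n=\operatorname{sign}Y_n$. Then $\rho(n)\le2^{-n}$, while $\mathbb EX_{n+1}=\frac12\mathbb P(|\xi_n|<1/\sigma_n)$.

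For polynomial mixing we obtain the exact constant, including the critical case.

**Theorem 3.2 (The Exact Threshold).** *Let $a>0$.*

*(i) Suppose $\rho(n)=O(n^{-a}(\log n)^b)$ for some $b\ge0$, and $\sigma_n^2\ge n/(2a)$ for all large $n$. Then every noisy algorithm is ergodic and satisfies the WLLN.*

*(ii) Suppose $\limsup\sigma_n^2/n<1/(2a)$. Then there is a countable family of reversible kernels with $\rho(n)=O(n^{-a})$, and a noisy algorithm with $q=1$ and $X_0\sim\pi$, for which both ergodicity and the WLLN fail.*

*(iii) Suppose $\sum\sigma_n^{-2}=\infty$. Then the same failure occurs for some countable reversible family with $\rho(n)\to0$.*

The threshold does not depend on the dimension $q$ or on the state space.

Next we show that a noisy algorithm can learn. Let $\mathcal Y=\mathbb R^q$, let $S:\mathcal X\to\mathbb R^q$ be $\pi$-integrable, and let $\Pi$ be the projection onto the closed unit ball. The ideal parameter is $\gamma_*=\Pi(\pi(S))$, which equals $\pi(S)$ when $S$ is suitably scaled. The *averaging scheme* is the noisy algorithm with

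$$H_n=\Pi(\pi_{n+1}(S)),\qquad \Gamma_n=\frac1{\Sigma_n}\sum_{k\le n}\frac{Y_k}{\sigma_k^2},\qquad \Sigma_n=\sum_{k\le n}\frac1{\sigma_k^2}. \tag{3.1}$$

Let $\mathbb P^\circ$ be the law of $(X_n,Y_n)_{n\ge0}$ when $X_0\sim\pi$ and every $H_n$ is replaced by the constant $\gamma_*$. Under $\mathbb P^\circ$ there is no feedback. The parameters can be drawn in advance, and given them $(X_n)$ is a Markov chain with all marginals equal to $\pi$.

**Theorem 3.3 (Learning).** *Consider the averaging scheme with $\sigma_n$ nondecreasing and $\Sigma_n\to\infty$. Assume one of the following.*

*(a) $\rho(n)=O(n^{-a})$ for some $a>0$, $|S|\in L^p(\pi)$ for some $p>1$, and $\sigma_n^2/n\to\infty$.*

*(b) There is $\lambda\in(0,1)$ with $\|P_\gamma f-\pi(f)\|_2\le\lambda\|f-\pi(f)\|_2$ for all $\gamma$ and $f\in L^2(\pi)$. Moreover $S$ is bounded and $\sum_{n\ge1}(\log n)/(n\sigma_n^2)<\infty$.*

*Then the algorithm is ergodic, and the following hold.*

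*(i) The law of $(X_n,Y_n)_{n\ge0}$ is absolutely continuous with respect to $\mathbb P^\circ$.*

*(ii) $\Gamma_n\to\gamma_*$ almost surely, and $\Sigma_n^{1/2}(\Gamma_n-\gamma_*)$ is bounded in probability.*

*(iii) $\pi_n(f)\to\pi(f)$ almost surely for each $f\in\bigcup_{p>1}L^p(\pi)$.*

*(iv) Suppose further that $a>1$ in case (a), and that in either case $\|P_\gamma g-P_{\gamma_*}g\|_2\to0$ as $\gamma\to\gamma_*$ for every bounded $g$. Then for every bounded $f$,*

$$\sqrt n\,(\pi_n(f)-\pi(f))\Rightarrow N(0,\tau^2),\qquad \tau^2=\operatorname{Var}_\pi f+2\sum_{k\ge1}\operatorname{Cov}_\pi(f,P_{\gamma_*}^kf).$$

Thus the noise costs nothing in the asymptotic variance. In case (b), the choice $\sigma_n=\log^2(n+2)$ gives a parameter error of order $n^{-1/2}\log^2n$. In case (a), the single schedule $\sigma_n^2=(n+2)\log(n+2)$ works for every $a$, but any schedule allowed there has $\Sigma_n=o(\log n)$.

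If the schedule may depend on $\rho$, no particular rate is needed. By Theorem 3.2(iii), this dependence cannot be removed.

**Corollary 3.4.** *If $\rho(n)\to0$, there is a noise schedule, depending only on $\rho$, for which every noisy algorithm is ergodic and the averaging scheme has $\Gamma_n\to\gamma_*$ in probability for every bounded $S$.*

### 3.2 The Mixing Condition

The next proposition bounds $\rho$ using one kernel at a time. It is an application of weak Poincaré inequalities [21], [2], and case (B) uses the Lyapunov function argument of [6].

**Proposition 3.5.** *Assume one of the following.*

*(A) $P_\gamma=\beta Q_\gamma+(1-\beta)K_\gamma$, where $\beta\in(0,1]$ is fixed, $Q_\gamma$ is $\pi$-reversible, and $K_\gamma$ is any $\pi$-invariant kernel. Put $w(m)=4\sup_\gamma\int\|Q_\gamma^m(x,\cdot)-\pi\|\,\pi(dx)$.*

*(B) Each $P_\gamma$ is $\pi$-reversible and (2.1) holds. Put $w(m)=4\pi(V>m)$.*

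*Then there is $\kappa\ge1$ such that for all $m,n\ge1$,*

$$\rho(n)\le w(m)+\exp\big(-\lfloor n/2\rfloor/(\kappa m)\big).$$

*In particular, $w(m)\to0$ implies $\rho(n)\to0$, and $w(m)=O(m^{-a})$ implies $\rho(n)=O(n^{-a}(\log n)^{2a})$.*

*Proof.* Put $\mathcal D_P(f)=\|f\|_2^2-\|Pf\|_2^2$. We claim that, when $P$ is $P_\gamma$ or its adjoint and $|f|\le1$,

$$\operatorname{Var}_\pi f\le\kappa m\,\mathcal D_P(f)+w(m). \tag{3.2}$$

In case (A), the spectral theorem and the inequality $1-t^{2m}\le m(1-t^2)$ give

$$\operatorname{Var}_\pi f\le m\mathcal D_{Q_\gamma}(f)+\operatorname{Var}_\pi(Q_\gamma^mf).$$

The last term is at most $w(m)$. Convexity of $\|\cdot\|_2^2$ gives $\mathcal D_P\ge\beta\mathcal D_{Q_\gamma}$. So (3.2) holds with $\kappa=1/\beta$.

In case (B), let $s(x)=P(x,C)\ge\delta\mathbb I_C(x)$ and $b'=b(1+1/\delta)$. Then

$$P^2(x,\cdot)\ge\delta s(x)\nu_\gamma(\cdot),\qquad P^2V\le V-1+b's.$$

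Put $g=f-\nu_\gamma(f)$. By Jensen's inequality,

$$\mathcal D_P(f)=\tfrac12\iint(f(x)-f(y))^2\pi(dx)P^2(x,dy)\ge\tfrac\delta2\pi(sg^2).$$

Now integrate $2g(x)g(y)\le g(x)^2V(y)/V(x)+g(y)^2V(x)/V(y)$ against the symmetric measure $\pi(dx)P^2(x,dy)$. This gives

$$\mathcal D_P(f)=\mathcal D_P(g)\ge\pi\big(g^2(V-P^2V)/V\big)\ge\pi(g^2/V)-b'\pi(sg^2).$$

Since $\operatorname{Var}_\pi f\le\pi(g^2)\le m\pi(g^2/V)+w(m)$, we get (3.2) with $\kappa=1+2b'/\delta$.

By (3.2),

$$\operatorname{Var}_\pi(Pf)-w(m)\le\Big(1-\frac1{\kappa m}\Big)\big(\operatorname{Var}_\pi f-w(m)\big).$$

Also $|Pf|\le1$, so we can iterate. After $k$ kernels or adjoints the variance is at most $w(m)+e^{-k/(\kappa m)}$. Finally, with $k=\lfloor n/2\rfloor$,

$$\|P_{\gamma_1}\cdots P_{\gamma_n}f-\pi(f)\|_1=\sup_{|g|\le1}\operatorname{Cov}_\pi\big(P_{\gamma_k}^*\cdots P_{\gamma_1}^*g,\ P_{\gamma_{k+1}}\cdots P_{\gamma_n}f\big).$$

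The Cauchy–Schwarz inequality gives the bound. For the polynomial rate take $m=\lceil n/\log^2n\rceil$. $\square$

We give three applications.

**The minimal drift condition.** Suppose the kernels are reversible, (2.1) holds and $\pi(V)<\infty$. Then $w(m)=O(1/m)$, so every noisy algorithm with $\sigma_n^2\ge n/2$ is ergodic. Compactness, Diminishing Adaptation and boundedness of $V(X_n)$ are not needed.

**Adaptive Gibbs samplers.** If the selection probabilities are bounded below, (A) holds with $Q_\gamma$ equal to the uniform random scan sampler. Only the rate of that one sampler matters. The kernels used in Example 3.1 of [17] are of this form, with $w(m)\to0$. So Corollary 3.4 is false without noise, even under Diminishing Adaptation.

**Adaptive Metropolis.** As in [20], let $P_\gamma=\beta Q+(1-\beta)K_\gamma$ on $\mathbb R^d$, where $Q$ is a fixed random-walk Metropolis kernel. Suppose $\pi$ has a Lebesgue density and a finite moment of order greater than two. Take $S(x)=(x,xx^T)/M$, with $M$ so large that $|\pi(S)|\le1$. Let $K_\gamma$ have Gaussian proposals whose covariance is $2.38^2/d$ times the covariance encoded by $M\gamma$, projected onto the positive semidefinite matrices. This family is continuous at $\gamma_*$.

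If $\int\|Q^n(x,\cdot)-\pi\|\,\pi(dx)=O(n^{-a})$, then Theorem 3.3(a) applies, with the central limit theorem when $a>1$. We need no bounds on the adapted covariance, and no conditions on the tails or contours of $\pi$ beyond those just stated.

## 4 The Proof Of The Ergodicity Theorems

Let $W_n=(Y_0,\dots,Y_{n-1})$. For $E\in\mathcal G_n$ and $\alpha\ge0$ define

$$e_n(\alpha;E)=\inf_\nu\ \sup_{0\le g\le1}\Big\{\mathbb E[\mathbb I_E\,g(W_n,X_n)]-e^\alpha(\nu\otimes\pi)(g)\Big\},$$

where $\nu$ ranges over probability measures on $\mathbb R^{qn}$. Write $e_n(\alpha)=e_n(\alpha;\Omega)$. Informally, $e_n(\alpha)$ is small when the messages hold at most $\alpha$ nats of information about $X_n$, relative to $\pi$.

These quantities are nonincreasing in $\alpha$, and

$$\|\mathcal L(X_n)-\pi\|\le e_n(0)\le e_n(\alpha)+e^\alpha-1. \tag{4.1}$$

Averaging the measures $\nu$ shows that for any $E_1,\dots,E_r\in\mathcal G_n$,

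$$e_n(\alpha+\log r)\le\mathbb P\Big(\bigcap_{i}E_i^c\Big)+\sum_{i}e_n(\alpha;E_i). \tag{4.2}$$

Both ergodicity theorems follow from the next lemma, which we prove in section 4.3.

**Lemma 4.1.** *Suppose that $\rho(n)\le ce^{-R(n)}$ for a rate function $R$, that $n\sigma_n^{-2}=o(R(n))$, and that $e_n(\epsilon R(n))\to0$ for every $\epsilon>0$. Then $e_n(0)\to0$.*

### 4.1 The Blind Chain

Fix $z\in\mathbb R^q$. In the *blind chain*, each $Y_k$ is drawn from $N(z,\sigma_k^2I_q)$ independently of the past. Then $\Gamma_k=\varphi_k(Y_0,\dots,Y_k)$ and $X_{k+1}\sim P_{\Gamma_k}(X_k,\cdot)$ as before. Given the messages, it is a Markov chain with deterministic kernels.

Put $v_k=(H_k-z)/\sigma_k$, and for $t<n$ let

$$M_{t,n}=\sum_{k=t}^{n-1}v_k\cdot\xi_k,\qquad A_{t,n}=\frac12\sum_{k=t}^{n-1}|v_k|^2,\qquad L_{t,n}=e^{M_{t,n}+A_{t,n}}.$$

**Lemma 4.2.** *Let $\Psi\ge0$ be a function of $(W_n,X_t,\dots,X_n)$. Then $\mathbb E[L_{t,n}^{-1}\Psi\mid\mathcal G_t]$ is the expectation of $\Psi$ for the blind chain continued from $(W_t,X_t)$.*

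*Proof.* We have $Y_k=z+\sigma_k(\xi_k+v_k)$. For a fixed vector $v$ and any $\phi\ge0$,

$$\mathbb E\big[e^{-v\cdot\xi_k-|v|^2/2}\phi(\xi_k+v)\big]=\mathbb E\phi(\xi_k).$$

So, given $\mathcal G_k$, the weight $L_{k,k+1}^{-1}$ turns the law of $Y_k$ into $N(z,\sigma_k^2I_q)$. The weight is determined by $\mathcal G_k$ and $\xi_k$, so it does not affect (N3). Apply this for $k=n-1,\dots,t$. $\square$

Let $\mathbb E^\circ$ refer to the blind chain started from $\pi$. Since $h_0(X_0)>0$ almost surely, the case $t=0$ gives

$$\mathbb E\Big[\frac{\Psi}{h_0(X_0)L_{0,n}}\Big]\le\mathbb E^\circ\Psi. \tag{4.3}$$

Until section 5.2 we take $z=0$. For the blind chain started from $\pi$, the state $X_n$ has law $\pi$ and is independent of $W_n$. Hence (4.3) shows that

$$e_n(\alpha;E)=0\quad\text{if } h_0(X_0)L_{0,n}\le e^\alpha\text{ on }E. \tag{4.4}$$

Put $I(t,n)=\sum_{k=t}^{n-1}1/(2\sigma_k^2)$, so that $A_{t,n}\le I(t,n)$. For $u>0$ the variable $\exp(uM_{t,n}-u^2A_{t,n})$ has mean one. Therefore

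$$\mathbb P(L_{t,n}>e^\alpha)\le\exp\{(u+u^2)I(t,n)-u\alpha\}. \tag{4.5}$$

As $u$ is arbitrary, this probability tends to zero if $\alpha>0$ is fixed and $I(t,n)\to0$.

### 4.2 The Estimation Of $e_n$

The following estimate says that old information is forgotten when the old and the new information together are small compared with $\log(1/\rho)$.

**Lemma 4.3.** *For $t<n$, $E\in\mathcal G_t$ and $\alpha,\alpha'\ge0$,*

$$e_n(\alpha';E)\le e_t(\alpha;E)+\mathbb P(L_{t,n}>e^{\alpha'})+e^{\alpha+\alpha'}\rho(n-t).$$

*Proof.* Let $\mu(\cdot)=\mathbb P(E,(W_t,X_t)\in\cdot)$. Fix a probability measure $\nu$, and let $\mu'$ be the minimum of the measures $\mu$ and $e^\alpha\nu\otimes\pi$. The mass $\epsilon$ of $\mu-\mu'$ equals the supremum in the definition of $e_t(\alpha;E)$ for this $\nu$. Write

$$\mu'=\chi\,\mu=h\,(\nu\otimes\pi),\qquad0\le\chi\le1,\quad0\le h\le e^\alpha .$$

For $0\le g\le1$ we have

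$$\mathbb E[\mathbb I_Eg(W_n,X_n)]\le\epsilon+\mathbb P(L_{t,n}>e^{\alpha'})+e^{\alpha'}\mathbb E\big[\mathbb I_E\,\chi(W_t,X_t)L_{t,n}^{-1}g(W_n,X_n)\big].$$

Let $G$ be the law of $(\sigma_k\xi_k)_{t\le k<n}$. Let $P^{w,y}$ be the product of the kernels used at times $t,\dots,n-1$ when $W_n=(w,y)$. By Lemma 4.2, the last expectation equals

$$\iint\pi\big(h(w,\cdot)\,P^{w,y}g(w,y,\cdot)\big)\,\nu(dw)G(dy).$$

Replacing the function $P^{w,y}g(w,y,\cdot)$ by its mean $\pi(g(w,y,\cdot))$ changes this by at most $e^\alpha\rho(n-t)$. What remains is $(\nu'\otimes\pi)(g)$, where

$$\nu'(dw,dy)=\pi(h(w,\cdot))\,\nu(dw)G(dy).$$

This measure does not depend on $g$. Its mass is at most one, so it is dominated by a probability measure. Take the supremum over $g$ and then the infimum over $\nu$. $\square$

### 4.3 The Proof Of Lemma 4.1

*Proof.* We approach a target time $N$ through shorter and shorter windows, and halve the information bound in each.

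Fix an integer $j_0$ with $2^{j_0}\ge R(1)$. For $j\ge j_0$ put $\ell_j=\lceil R^{-1}(2^j)\rceil$. Then $\ell_j\le2R^{-1}(2^j)$, and by concavity $2^j\le R(\ell_j)\le2^{j+1}$.

For large $N$, let $J$ be the largest integer with $2^J\le R(N)/8$. Convexity of $R^{-1}$ gives $R^{-1}(2^j)\le2^{j-J}N/8$ for $j\le J$. Hence $\sum_{j=j_0}^J\ell_j\le N/2$. Define

$$s_j=N-\sum_{i=j_0}^j\ell_i,\qquad j_0-1\le j\le J.$$

Then $N/2\le s_J<\dots<s_{j_0-1}=N$.

By hypothesis there are numbers $\omega_N\to0$ such that $1/(2\sigma_k^2)\le\omega_NR(N)/N$ for $N/2\le k\le N$. Concavity gives $R(N)/N\le R(\ell_j)/\ell_j$, so

$$I(s_j,s_{j-1})\le\omega_N2^{j+1},\qquad j_0\le j\le J. \tag{4.6}$$

*Step 1.* We have $2^J/4\ge R(N)/64\ge R(s_J)/64$. Hence $e_{s_J}(2^J/4)\to0$ as $N\to\infty$.

*Step 2.* Let $j_0<j\le J$ and suppose $\omega_N\le1/64$. Apply Lemma 4.3 with $\alpha=2^j/4$ and $\alpha'=2^{j-1}/4$. By (4.6) and (4.5) with $u=1$,

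$$e_{s_{j-1}}(2^{j-1}/4)\le e_{s_j}(2^j/4)+e^{-2^j/16}+ce^{-5\cdot2^j/8}.$$

*Step 3.* In the last window take a fixed $\alpha'\in(0,1]$. Then

$$e_N(\alpha')\le e_{s_{j_0}}(2^{j_0}/4)+\mathbb P(L_{s_{j_0},N}>e^{\alpha'})+ce^{-3\cdot2^{j_0}/4}.$$

The middle term tends to zero by (4.5) and (4.6).

Together, the three steps give

$$\limsup_{N\to\infty}e_N(\alpha')\le c\sum_{j\ge j_0}e^{-2^j/16},$$

where $c$ does not depend on $j_0$. Let $j_0\to\infty$, and then let $\alpha'\to0$ in (4.1). $\square$

### 4.4 The Proof Of Theorem 3.1

We prove ergodicity here and in section 4.5. The WLLN for both theorems is proved in section 5.1.

*Proof.* By monotonicity, $n\sigma_n^{-2}\le2I(0,n)=o(R(n))$. By (4.2), (4.4) and (4.5),

$$e_n(\epsilon R(n))\le\mathbb P\big(h_0(X_0)>e^{\epsilon R(n)/2}\big)+\exp\{2I(0,n)-\epsilon R(n)/2\}\to0 .$$

Lemma 4.1 and (4.1) give ergodicity. $\square$

### 4.5 The Proof Of Theorem 3.2(i)

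*Proof.* Take $R(n)=\frac a2\log(1+n)$. The first two hypotheses of Lemma 4.1 hold, so it suffices to prove $e_n(\epsilon\log n)\to0$ for every $\epsilon>0$. The assumption on $\sigma_n$ gives

$$I(0,n)\le a\log n+c,\qquad I(t,4t)\le c\qquad(n,t\ge1). \tag{4.7}$$

At the threshold, information may be gained as fast as it is forgotten. We use a downward fluctuation of $\log L_{0,n}$ to break the tie. Put

$$E_j=\big\{h_0(X_0)L_{0,2^j}\le2^{aj}e^{-j^{1/3}}\big\}\in\mathcal G_{2^j}.$$

*Step 1: almost surely, infinitely many $E_j$ occur.* The martingale $M_{0,n}$ has conditionally Gaussian increments. Interpolate the $\xi_k$ by independent Brownian bridges and apply the Dambis–Dubins–Schwarz theorem. On an enlarged space this gives $M_{0,n}=B(2A_{0,n})$ for a standard Brownian motion $B$.

On the event $\sup_nA_{0,n}<\infty$ the sequence $L_{0,n}$ is bounded, so $E_j$ occurs for all large $j$.

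On the complementary event, the numbers $u_j=A_{0,2^j}$ tend to infinity, and their gaps are bounded by (4.7). By the law of the iterated logarithm, $B(u)\le-2\sqrt u$ for arbitrarily large $u$. The oscillation of $B$ on $[u-c,u+c]$ is almost surely $O(\log u)$. Hence $B(2u_j)\le-\sqrt{u_j}$ for infinitely many $j$.

The function $u-\sqrt u$ is increasing for $u\ge1/4$. So for all large such $j$, (4.7) gives

$$\log L_{0,2^j}\le u_j-\sqrt{u_j}\le aj\log2+c-\sqrt{aj\log2}.$$

This implies $E_j$ once $j$ is large.

*Step 2: on $E_j$ the information drops and stays low.* Let $j$ be large and $n\in[2^{j+1},2^{j+2}]$. Apply Lemma 4.3 with $t=2^j$, $\alpha=aj\log2-j^{1/3}$ and $\alpha'=j^{1/4}$. By (4.4), (4.5) and (4.7),

$$e_n(j^{1/4};E_j)\le ce^{-j^{1/4}}+cj^be^{-j^{1/3}+j^{1/4}}\le ce^{-j^{1/4}}.$$

Next let $i>j$ and $n\in[2^{i+1},2^{i+2}]$. Apply the lemma with $t=2^i$, $\alpha=(i-1)^{1/4}$ and $\alpha'=i^{1/4}$. The two error terms add up to at most

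$$ce^{-i^{1/4}}+ce^{2i^{1/4}}2^{-ai}i^b\le ce^{-i^{1/4}}.$$

By induction, for all $i\ge j$ and $n\in[2^{i+1},2^{i+2}]$,

$$e_n(i^{1/4};E_j)\le c\sum_{l\ge j}e^{-l^{1/4}},$$

where $c$ does not depend on $i$ or $j$.

*Step 3.* Fix large $j_0<j_1$. For $i\ge j_1$ and $n\in[2^{i+1},2^{i+2}]$, inequality (4.2) gives

$$e_n(i^{1/4}+\log j_1)\le\mathbb P\Big(\bigcap_{j=j_0}^{j_1}E_j^c\Big)+c\sum_{j\ge j_0}\sum_{l\ge j}e^{-l^{1/4}}.$$

Since $i^{1/4}+\log j_1=o(\log n)$, the right side bounds $\limsup_ne_n(\epsilon\log n)$. Its first term tends to zero as $j_1\to\infty$, by Step 1. Its second term tends to zero as $j_0\to\infty$. $\square$

## 5 The Proof Of The Limit Theorems

### 5.1 The Proof Of The WLLN And Of Corollary 3.4

*Proof of the WLLN.* In both Theorem 3.1 and Theorem 3.2(i) we have $e_n(0)\to0$ and $\sigma_n\to\infty$. We may assume $|f|\le1$ and $\pi(f)=0$. Fix $m$ and put

$$\Psi_n=\Big|\frac1m\sum_{k=n}^{n+m-1}f(X_k)\Big|.$$

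Let $g_n(W_n,X_n)\in[0,1]$ be the expectation of $\Psi_n$ for the blind continuation from time $n$. By Lemma 4.2,

$$\mathbb E\Psi_n\le\mathbb P(L_{n,n+m}>2)+2\,\mathbb Eg_n(W_n,X_n).$$

The first term tends to zero by (4.5). By (2.2), for every $w$,

$$\pi(g_n(w,\cdot))\le\eta_m:=\Big(\frac2m\sum_{k<m}\rho(k)\Big)^{1/2}.$$

Hence $\mathbb Eg_n(W_n,X_n)\le\eta_m+e_n(0)$. Cutting the sum into blocks of length $m$, we obtain $\limsup_n\mathbb E|\pi_n(f)|\le2\eta_m$. Finally $\eta_m\to0$ as $m\to\infty$. $\square$

*Proof of Corollary 3.4.* Choose integers $0=n_0<n_1<\cdots$ with nondecreasing gaps and $\rho(n_k)\le e^{-k}$. Let $R(n_k)=k$ and interpolate linearly. Then $R$ is a rate function and $\rho(n)\le e^{1-R(n)}$.

Put $\sigma_n^{-2}=\sqrt{R(n+1)}-\sqrt{R(n)}$. Theorem 3.1 applies, and $\Sigma_n\to\infty$. For bounded $S$, the WLLN gives $\mathbb E|H_k-\gamma_*|\to0$. Therefore

$$\mathbb E|\Gamma_n-\gamma_*|\le\frac1{\Sigma_n}\sum_{k\le n}\frac{\mathbb E|H_k-\gamma_*|}{\sigma_k^2}+\sqrt{q/\Sigma_n}\to0.\qquad\square$$

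### 5.2 Some Technical Results

From now on take $z=\gamma_*$ in section 4.1. The blind chain started from $\pi$ then has the law $\mathbb P^\circ$ of Theorem 3.3. Part (b) below is a crude Hoeffding bound, proved by the operator method of [18].

**Lemma 5.1.** *(a) If $\rho(n)=O(n^{-a})$ for some $a>0$, and $0\le f\in L^p(\pi)$ with $p>1$, then $\mathbb E^\circ|\pi_n(f)-\pi(f)|\le cn^{-u}$ for some $u>0$.*

*(b) In case (b) of Theorem 3.3, there is $\eta>0$ such that $\sup_n\mathbb E^\circ\exp\{\eta n|\pi_n(S)-\pi(S)|^2\}<\infty$.*

*Proof.* Condition on the messages, so that the kernels are deterministic.

(a) We may assume $a\le1/2$. Apply (2.2) to $\min(f,M)/M$. This gives the bound $cMn^{-a/2}+2\pi(f^p)M^{1-p}$. Take $M=n^{a/4}$.

(b) Let $|f|\le1$, $\pi(f)=0$ and $|u|\le1$. Let $D$ be multiplication by $e^{uf/2}$, and put $N(g)^2=\lambda\|g\|_2^2+(1-\lambda)\pi(g)^2$. By the contraction assumption and the Cauchy–Schwarz inequality,

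$$|\pi(g\,P_\gamma g')|\le N(g)N(g').$$

Let $\|\phi\|_2=1$ and $y^2=\operatorname{Var}_\pi\phi$. Then $|\pi(f\phi)|\le y$ and $|\pi(f\phi^2)|\le3y$. Taylor expansion gives

$$\|D\phi\|_2^2\le1+3|u|y+2u^2,\qquad\pi(D\phi)^2\le1-y^2+3|u|y+2u^2.$$

So $N(D\phi)^2\le1-(1-\lambda)y^2+3|u|y+2u^2\le1+cu^2$. Hence $DP_\gamma D$ has norm at most $1+cu^2$ on $L^2(\pi)$. The conditional expectation of $e^{un\pi_n(f)}$ is therefore

$$\pi\big(D1\cdot(DP_{\Gamma_0}D)\cdots(DP_{\Gamma_{n-2}}D)D1\big)\le e^{cnu^2}.$$

For $|u|>1$ this bound is trivial. Thus $\sqrt n\,\pi_n(f)$ is sub-Gaussian, uniformly in $n$. Apply this to each centered and rescaled coordinate of $S$, and use Hölder's inequality. $\square$

Write $L_n=L_{0,n}$ and $A_n=A_{0,n}$. We need two pathwise facts about the adaptive algorithm. First, the positive martingale $\exp(M_{0,n}-A_n)$ is almost surely bounded, so

$$\log L_n\le2A_n+O(1)\quad\text{almost surely}. \tag{5.1}$$

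Second, let $\Psi_n\ge0$ be functions of $(X_0,\dots,X_n)$. Summing (4.3) over $n$ shows that

$$\sum_n\mathbb E^\circ\Psi_n<\infty\quad\Longrightarrow\quad\Psi_n/L_n\to0\ \text{ almost surely}. \tag{5.2}$$

### 5.3 The Proof Of Theorem 3.3

*Proof.* Ergodicity follows from Theorem 3.2(i) in case (a). In case (b) it follows from Theorem 3.1, since $\rho(n)\le\lambda^n$ and $\sigma_n\uparrow\infty$.

*Step 1: $\sup_nA_n<\infty$ almost surely.* The projection $\Pi$ is a contraction, so

$$A_{n+1}-A_n\le\frac{|\pi_{n+1}(S)-\pi(S)|^2}{2\sigma_n^2}. \tag{5.3}$$

In case (a), the bound $|H_k-\gamma_*|\le2$ gives $A_n=o(\log n)$. Hence $L_n\le n^{o(1)}$ by (5.1). Let $f$ and $u$ be as in Lemma 5.1(a), take an integer $r\ge4/u$, and put $n_k=k^r$. Apply (5.2) with

$$\Psi_{n_k}=n_k^{u/2}|\pi_{n_k}(f)-\pi(f)|,$$

and $\Psi_n=0$ for all other $n$. This gives $\pi_{n_k}(f)-\pi(f)=O(1/k)$.

The sequence $n\pi_n(f)$ is nondecreasing, and $n_{k+1}/n_k=1+O(1/k)$. Therefore

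$$\pi_n(f)-\pi(f)=O(n^{-1/r})\quad\text{almost surely}. \tag{5.4}$$

Apply this to the positive and negative parts of the coordinates of $S$. Since $\sigma_n^2\ge n$ eventually, the right side of (5.3) is summable.

In case (b), apply (5.2) with $\Psi_n=n^{-2}\exp\{\eta n|\pi_{n+1}(S)-\pi(S)|^2\}$. Together with (5.1), this gives almost surely

$$\eta n|\pi_{n+1}(S)-\pi(S)|^2\le2\log n+2A_n+O(1).$$

By (5.3), for all large $n$,

$$1+A_{n+1}\le(1+A_n)\Big(1+\frac{c\log n}{n\sigma_n^2}\Big).$$

The product of the factors on the right converges.

*Step 2: proof of (i).* This is the usual argument for the Kabanov–Liptser–Shiryaev criterion [15]. By Step 1 and (5.1), the variable $Z=h_0(X_0)\sup_nL_n$ is almost surely finite. For every cylinder set $F$ of paths and every $M$, (4.3) gives

$$\mathbb P\big((X_n,Y_n)_{n\ge0}\in F,\ Z\le M\big)\le M\,\mathbb P^\circ(F).$$

The monotone class theorem extends this to all measurable $F$. If $\mathbb P^\circ(F)=0$, let $M\to\infty$.

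*Step 3: proof of (ii) and (iii).* Almost sure statements and boundedness in probability are preserved by absolute continuity, so we may work under $\mathbb P^\circ$. There the sequence $\Gamma_n-\gamma_*$ has the law of $B(\Sigma_n)/\Sigma_n$, for a $q$-dimensional Brownian motion $B$. This proves (ii).

In both cases $\rho$ decays at least polynomially. The derivation of (5.4) is valid under $\mathbb P^\circ$ with $L_n=1$. Applying it to $f^+$ and $f^-$ proves (iii).

*Step 4: proof of (iv).* We use the following special case of Herrndorf (1984) [13, Corollary 1]. Let $(Z_k)$ be centered and uniformly bounded, not necessarily stationary, with strong mixing coefficients $O(k^{-a})$ for some $a>1$. If $n^{-1}\operatorname{Var}\sum_{k<n}Z_k\to\tau^2$, then $n^{-1/2}\sum_{k<n}Z_k\Rightarrow N(0,\tau^2)$. The case $\tau=0$ is immediate.

Work under $\mathbb P^\circ$, given a sequence of messages for which $\Gamma_n\to\gamma_*$. Put $Z_k=f(X_k)-\pi(f)$. By the Markov property, the strong mixing coefficients are at most $\rho(k)$. The continuity assumption and a telescoping sum give, for each $k$,

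$$\operatorname{Cov}(Z_j,Z_{j+k})\to\operatorname{Cov}_\pi(f,P_{\gamma_*}^kf)\qquad(j\to\infty).$$

These covariances are dominated by $c\rho(k)$, so the variance condition holds. Hence $T_n=n^{-1/2}\sum_{k<n}Z_k\Rightarrow N(0,\tau^2)$, given the messages.

Now let $U$ be a bounded function of the messages and of $X_0,\dots,X_j$. Deleting the first $\lceil n^{1/4}\rceil$ terms changes $T_n$ by $o(1)$. Given the messages, the mixing coefficient between $U$ and the remaining terms is at most $\rho(\lceil n^{1/4}\rceil-j)$, which tends to zero. Therefore

$$\mathbb E^\circ[Ue^{itT_n}]\to e^{-t^2\tau^2/2}\,\mathbb E^\circ U.$$

Such $U$ are dense in $L^1(\mathbb P^\circ)$. So this also holds when $U$ is the density given by (i), which proves (iv). $\square$

## 6 The Counterexample Below The Threshold

We now prove parts (ii) and (iii) of Theorem 3.2. The algorithm uses its messages to locate the chain, and keeps moving it into a region where the chain is slow to forget.

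### 6.1 The Kernels

Let $\mathcal X=(0,1]$ with $\pi$ the Lebesgue measure. Let $r:\mathcal X\to(0,\frac12]$ be nondecreasing, and put

$$Q(x,dy)=(1-r(x))\delta_x(dy)+r(x)\frac{r(y)\,dy}{\pi(r)}.$$

We call the second alternative a *refreshment*. The kernel $Q$ is reversible.

Let $\mathcal Y$ be the countable set of involutions of $\mathcal X$ which, for some $k$, permute the intervals $(i2^{-k},(i+1)2^{-k}]$ by translations. Put $T_\gamma f=f\circ\gamma$ and

$$P_\gamma=QT_\gamma Q.$$

Since $T_\gamma$ is self-adjoint, $P_\gamma$ is reversible.

**Lemma 6.1.** *For this family $\rho(n)\to0$. If $r(x)=x^{1/a}/2$, then $\rho(n)=O(n^{-a})$.*

*Proof.* It suffices to consider $|f|\le1$ with $\pi(f)=0$. Both $Q$ and $T_\gamma$ preserve this class, and neither increases $\|f\|_1$. Put $m=\pi(f^+)=\pi(f^-)=\|f\|_1/2$.

Since $r$ is nondecreasing and $0\le f^\pm\le1$, we have $\pi(rf^\pm)\ge\int_0^mr$. Therefore

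$$\|Qf\|_1\le\pi((1-r)|f|)+|\pi(rf)|=2m-2\min\{\pi(rf^+),\pi(rf^-)\}\le2m-2\int_0^mr.$$

So half the $L^1$ norm after $k$ kernels satisfies $m_{k+1}\le m_k-\int_0^{m_k}r$. This forces $m_k\to0$, uniformly in $f$ and in the kernels.

For $r(x)=x^{1/a}/2$ the recursion reads $m_{k+1}\le m_k(1-cm_k^{1/a})$. It follows that $m_{k+1}^{-1/a}\ge m_k^{-1/a}+c/a$, and so $m_n=O(n^{-a})$. $\square$

### 6.2 The Adaptive Scheme

Fix $\delta\in(0,\frac14)$ and deterministic numbers $0\le v_k\le1/\sigma_k$ such that

$$\Lambda_n:=\sum_{k\le n}v_k^2\to\infty,\qquad\sum_kv_k^4<\infty. \tag{6.1}$$

Let $b_k(x)=\pm1$ code the $(k+1)$-th binary digit of $x$. Under $\pi$ these are independent fair signs. Let $X_0\sim\pi$, and use the signal $H_k=\sigma_kv_kb_k(X_0)$. The rescaled messages are

$$Z_k=Y_k/\sigma_k=v_kb_k(X_0)+\xi_k.$$

They determine the set

$$J_n=\Big\{x:\ \sum_{k\le n}v_kZ_kb_k(x)\ge(1-\delta)\Lambda_n\Big\},$$

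which is a union of dyadic intervals of length $2^{-n-1}$.

Let $U_{-1}$ be the identity. Choose $\Gamma_n\in\mathcal Y$ so that $U_n=\Gamma_n\circ U_{n-1}$ maps $J_n$ onto $(0,\pi(J_n)]$. To do this, consider the dyadic intervals of length $2^{-n-1}$. Exchange those in $U_{n-1}(J_n)\setminus(0,\pi(J_n)]$, in order, with those in $(0,\pi(J_n)]\setminus U_{n-1}(J_n)$. Then $\Gamma_n$ is a function of $Y_0,\dots,Y_n$, so this is a noisy algorithm.

**Lemma 6.2.** *Put $x_n=\exp\{-(\frac12-2\delta)\Lambda_n\}$. If $\sum_nr(x_n)<\infty$, then $\mathbb P(X_n\to0)>0$, and both ergodicity and the WLLN fail.*

*Proof.* The variables $\zeta_k=b_k(X_0)\xi_k$ are independent standard normals. Hence, almost surely,

$$\sum_{k\le n}v_kZ_kb_k(X_0)=\Lambda_n+\sum_{k\le n}v_k\zeta_k=\Lambda_n+o(\Lambda_n).$$

So $X_0\in J_n$ for all large $n$.

Since $Z_k^2=(v_k+\zeta_k)^2$, the series $\sum v_k^2(Z_k^2-1)$ converges almost surely by (6.1). Markov's inequality and $\cosh t\le e^{t^2/2}$ now give

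$$\pi(J_n)\le e^{-(1-\delta)\Lambda_n}\prod_{k\le n}\cosh(v_kZ_k)\le\exp\{-(\tfrac12-\delta)\Lambda_n+O(1)\}.$$

Therefore, almost surely, $U_n(X_0)\le\pi(J_n)\le x_n$ for all large $n$.

The maps $U_n$ depend only on $X_0$ and $(\xi_k)$. Given these variables, the probability that no refreshment ever occurs is

$$\prod_{n\ge0}\big(1-r(U_{n-1}(X_0))\big)\big(1-r(U_n(X_0))\big).$$

This is almost surely positive, because $r\le\frac12$ and $\sum r(x_n)<\infty$. When no refreshment occurs, $X_{n+1}=U_n(X_0)\to0$. Thus $p=\mathbb P(X_n\to0)>0$.

It follows that $\liminf_n\mathbb P(X_n\le p/2)\ge p$, whereas $\pi((0,p/2])=p/2$. So the algorithm is not ergodic. Also, with probability at least $p$, the averages of $\mathbb I_{(1/2,1]}$ tend to $0$ instead of $\frac12$. $\square$

### 6.3 The Proof Of Theorem 3.2(ii) And (iii)

*Proof of (ii).* Choose $a'>a$ and $n_0\ge1$ with $\sigma_n^2\le n/(2a')$ for $n\ge n_0$. Put $v_n^2=2a'/n$ for $n\ge n_0$, and $v_n=0$ otherwise. Then (6.1) holds, and $\Lambda_n=2a'\log n+O(1)$.

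Take $r(x)=x^{1/a}/2$, and take $\delta$ so small that $(1-4\delta)a'>a$. Then $r(x_n)=O(n^{-(1-4\delta)a'/a})$ is summable. Apply Lemmas 6.1 and 6.2. $\square$

*Proof of (iii).* Put $s_n=\min(1,\sigma_n^{-2})$ and $v_n^2=s_n/(1+s_0+\dots+s_n)$. Since $\sum s_n=\infty$, the Abel–Dini theorem gives (6.1). Take $\delta=1/8$, so that $x_n\downarrow0$, and put

$$r(x)=2^{-1-N(x)},\qquad N(x)=\#\{n:x_n\ge x\}.$$

This function is positive and nondecreasing, and $r(x_n)\le2^{-n}$. Apply Lemmas 6.1 and 6.2. $\square$
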